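# A CAV fleet that maximizes market share can leave almost every driver worse off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamróz, Kucharski and Watling showed by example that an operator of connected autonomous vehicles (CAVs) can win reluctant customers by making congestion unpredictable. We determine how far this can go and who pays for it. Throughout, there is one origin–destination pair, drivers are infinitesimal, and their discount factors are bounded away from zero and infinity and known to the operator.

First, for every population we find the exact supremum of market share over all networks with delay functions of degree at most $d$. Second, we consider BPR networks, with exponents above one, whose links are split into $N$ equivalent alternatives. We assume that the discount factors fill an interval and that full market share is out of reach. As $N$ grows, every market-share maximizer removes the whole advantage that its customers have over human drivers. If the routes are parallel, all but a vanishing fraction of drivers, enthusiasts included, end up strictly worse off than with no fleet at all. Third, we find the exact worst-case mean travel time, and construct networks in which an arbitrarily small, very reluctant minority forces every maximizer arbitrarily close to it.

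## 1 Introduction

Most people are expected to find time in an autonomous vehicle less burdensome than time at the wheel. A fleet of CAVs could therefore reproduce today's user equilibrium, benefit its customers and harm nobody. An operator rewarded for market share has a reason to act differently. In [1], Jamróz, Kucharski and Watling describe two routes on which the fleet jams one at random and sends reluctant customers along the other. Users of human-driven vehicles (HDVs) do not know which route is clear, so even people who dislike automation prefer to join.

This example leaves open how much of the market can be won. It also does not show that the public loses, since in it $90\%$ of drivers have a lower perceived cost than they had without the fleet. We address both matters, allowing arbitrary topology unless stated otherwise.

**The limit of market share (Theorem 4.2).** Let driver $i$ perceive a minute in a CAV as $\gamma_i$ minutes of driving. If delays have degree at most $d$ and all $\gamma_i\ge 1/(d+1)$, then every fleet $S$ that retains its members satisfies
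$$\int_S(1-\gamma_i)\,\gamma_i^{1/d-1}\,di\ \ge\ 0 .$$
The integrand changes for smaller discount factors. For every population, the resulting bound on market share is the exact supremum over networks.

**Almost everybody loses (Theorem 5.1).** This is our main result. Take parallel BPR roads with arbitrary free-flow times, capacities and exponents above one, and split each into many equivalent routes. Suppose that the discount factors fill an interval and that not everybody can be won. Then *every* market-share maximizer gives all but a vanishing fraction of drivers a perceived cost strictly above that of the user equilibrium without CAVs. Customers stay because driving independently has become just as bad.

**The price of market share (Theorem 6.1).** We find the worst-case ratio of mean travel time to the system optimum, and show that it can be forced on every maximizer. For quartic delays and $\gamma=0.7$, an arbitrarily small group of very reluctant drivers can make travel in a suitable network almost six times slower than at user equilibrium.

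Section 2 sets up the model and gives general conditions under which maximizers must randomize. Section 3 introduces our main tool, which reduces mixed routing in split networks to two inequalities per link. Sections 4–6 prove the three results, Section 7 gives numerical scenarios, and Section 8 lists open problems. The Appendix shows that two routing patterns need not suffice, which answers a question from [1].

### 1.1 Background

The model comes from [1], where the general conditions for full market share concern deterministic routing on parallel routes. Mixed strategies of a malicious fleet appear in [2]. Randomized heuristics for market share are tested by simulation on two routes in [3]. Competition between mediators is studied in [4] and, for fixed customer bases, in [5]. We know of no earlier sharp bound on market share under mixed routing, and of no general welfare theorem for its maximizers.

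Without discount factors, neither no-regret learning nor correlation changes the equilibrium costs of nonatomic routing games [6, 7]. Our link-by-link estimates follow the price-of-anarchy method of [8, 9]. Christodoulou, Koutsoupias and Spirakis [10] found the worst cost of flows whose used routes are within a factor $\alpha$ of the fastest; see [11, 12] for heterogeneous drivers and for comparisons with user equilibrium. The constant in Theorem 6.1 is the one from [10]. What is new there is that it applies to the *best* market-share maximizer.

In economics, Segal [13] showed that a principal can profit by worsening the outside option of her agents. Bursztyn et al. [14] study products that people use although they would prefer them not to exist. In Theorem 5.1 such a trap results from the operator's optimal routing.

## 2 Model formulation and research questions

### 2.1 Network

A network $G$ is a finite directed graph with one origin, one destination and total demand $1$. Its routes $r=1,\dots,R$ are the simple origin–destination paths, and every link lies on a route. The network is *parallel* if every route is a single link.

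Link $e$ has a continuous nondecreasing delay function $t_e:[0,\infty)\to[0,\infty)$, and route times are sums of link delays. Either $t_e(x)>0$ for all $x>0$, or $t_e\equiv0$, in which case $e$ is a *connector*. No route consists of connectors only. We write $t^{UE}$ for the travel time at user equilibrium (UE) and $C^{SO}$ for the mean travel time at system optimum.

The network has *degree at most* $d\ge1$ if every $t_e(x)/x^d$ is nonincreasing for $x>0$. This includes polynomials of degree at most $d$ with nonnegative coefficients. In a *BPR network*, every link other than a connector has
$$t_e(x)=b_e+(x/c_e)^{d_e},\qquad b_e\ge0,\quad c_e>0,\quad d_e\ge1 .$$
The *split network* $G_N$ replaces each such link by $N$ parallel copies with delay $t_e(Nx)$. Splitting changes neither $t^{UE}$ nor $C^{SO}$.

### 2.2 User behaviour

Drivers are indexed by $I=[0,1]$, and statements about them are meant almost everywhere. The discount factors $\gamma_i$ are nondecreasing in $i$ and bounded away from $0$ and $\infty$. We call $a_i=1/\gamma_i$ the *tolerance* of driver $i$, and write $a_{\max}$ and $\gamma_{\max}$ for the suprema.

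We assume a positive mass of *enthusiasts*, that is, drivers with $\gamma_i<1$, and put $s_{det}=|\{i:\gamma_i\le1\}|$. The population is *continuous* if $i\mapsto\gamma_i$ is continuous. This means that the distribution of discount factors has no gaps; it may have atoms.

A *routing* consists of a probability space of days $\omega$ and measurable proportions $\mu_\omega(i,r)\ge0$ with $\sum_r\mu_\omega(i,r)=1$. It determines route flows $q_r=\int_I\mu_\omega(i,r)\,di$, link flows $x_e$ and route times $t_r$. Put
$$\bar t_e=\mathbb E\,t_e(x_e),\qquad \bar t_r=\sum_{e\in r}\bar t_e,\qquad t_{min}=\min_r\bar t_r,$$
$$T_i=\mathbb E\sum_r\mu_\omega(i,r)\,t_r,\qquad C=\int_IT_i\,di .$$
As in [1], the perceived cost $u_i$ is $t_{min}$ in an HDV and $\gamma_iT_i$ in a CAV.

### 2.3 Research questions

- **(Q1)** How large a market share can be retained from a given population?
- **(Q2)** Who benefits when market share is maximized?
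- **(Q3)** How much travel time can this maximization cost?

### 2.4 Equilibria

**Definition 2.1 (Stable state, maximizer).** A *stable state* is a routing together with a measurable fleet $S\subset I$ such that:

i) for $i\notin S$, the proportions $\mu_\omega(i,\cdot)$ do not depend on $\omega$ and are supported on routes with $\bar t_r=t_{min}$;

ii) for $i\in S$, the *surplus* $a_it_{min}-T_i$ is nonnegative.

Let $s^*(G)$ be the supremum of $|S|$ over stable states. A *maximizer* is a stable state attaining it.

**Remark 2.2.** Maximizers are the nested Fleet-Human equilibria of [1] for the market-share objective, with ties resolved in the operator's favour. In a maximizer every HDV user has $\gamma_i>1$, since otherwise she could be enrolled with her routing unchanged. Mimicking the UE gives a stable state with share $s_{det}$ and $u_i=\min(\gamma_i,1)\,t^{UE}$. In every stable state, $0<u_i\le t_{min}$.

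**Proposition 2.3 (Sorting and existence).**

i) A stable state with $|S|=s$ can be relabelled so that $S=[0,s]$, with the same flows and with no decrease in the surplus attached to any member's routing.

ii) A maximizer exists.

*Proof.* i) The increasing measure-preserving map $\sigma$ from $[0,s]$ onto $S$ satisfies $\sigma(i)\ge i$, so $a_i\ge a_{\sigma(i)}$. Give driver $i$ the routing of $\sigma(i)$. Relabel $I\setminus S$ as $(s,1]$ in the same way.

ii) Take stable states with fleets $[0,s_n]$, where $s_n\to s^*$. Consider the joint law of the flow vector $\mathbf q$, an independent uniform driver $i$, and her route $r$. These laws live on a compact space, so a subsequence converges weakly. Each has the following properties:

- $i$ is uniform and independent of $\mathbf q$, and $\mathbb P(r\mid\mathbf q)=q_r$;
- on $\{i>s_n\}$, the pair $(i,r)$ is independent of $\mathbf q$ and $\bar t_r=t_{min}$;
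- $\mathbb E[t_r\mathbf 1_{i\in J}]\le t_{min}\int_Ja_i\,di$ for every interval $J\subset[0,s_n]$.

They pass to the limit, because delays are continuous and each event $\{i=\text{const}\}$ is null. The conditional law of $r$ given $(\mathbf q,i)$ in the limit is a stable routing with fleet $[0,s^*]$. ∎

The coin toss used in [1, Section 6.3] works in any network with two equilibrium routes.

**Proposition 2.4 (Mixed routing is unavoidable).** Suppose that all delays are strictly increasing, some UE uses at least two routes, the population is continuous and $s_{det}<1$. Then $s^*>s_{det}$, and no maximizer has constant link flows.

*Proof.* Constant flows give $T_i\ge t_{min}$ and hence $|S|\le s_{det}$. It therefore suffices to show that $s^*>s_{det}$.

Let $r_1\ne r_2$ each carry flow at least $2\eta>0$ at UE. Let $v=\mathbf 1_{r_1}-\mathbf 1_{r_2}$ be the difference of their link incidence vectors. Set $t_e(x)=t_e(0)$ for $x<0$, and let $x^\varepsilon$ be the UE link flow for the delays
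$$\tfrac12\big(t_e(x+\varepsilon v_e)+t_e(x-\varepsilon v_e)\big).$$
Equilibria minimize the strictly convex Beckmann potential [15], so $x^\varepsilon$ tends to the original UE link flow as $\varepsilon\to0$. The flow $x^\varepsilon$ is acyclic. For small $\varepsilon$ it therefore has a decomposition into shortest routes with at least $\eta$ on each of $r_1,r_2$.

Let $0<\delta\le\varepsilon\le\eta/2$, and consider the groups $A=[0,2\varepsilon+\delta]$ and $A'=(s_{det},s_{det}+\delta]$. Each day a fair coin sends one group via $r_1$ and the other via $r_2$. The remaining drivers carry the fixed flow $x^\varepsilon-(\varepsilon+\delta)(\mathbf 1_{r_1}+\mathbf 1_{r_2})$.

The daily flow is $x^\varepsilon\pm\varepsilon v$, so the remaining drivers have $T_i=t_{min}$. Group $A$ has $T_i=t_{min}+g$ and group $A'$ has $T_i=t_{min}-g$, where
$$g=\tfrac14\sum_{e:\,v_e\neq0}\big(t_e(x^\varepsilon_e+\varepsilon)-t_e(x^\varepsilon_e-\varepsilon)\big)>0 .$$
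This number does not depend on $\delta$ and tends to $0$ with $\varepsilon$. Choose $\varepsilon$ so that $t_{min}+g\le a_{3\varepsilon}t_{min}$. Since $a_{s_{det}}=1$, we can then choose $\delta$ so that $t_{min}-g\le a_{s_{det}+\delta}\,t_{min}$. The fleet $[0,s_{det}+\delta]$ is stable. ∎

## 3 Link plans

In this section $G$ is a BPR network, and sums over links omit connectors. A mixed routing must fit all drivers on the road, and it must keep every alternative slow enough on average. We express each requirement by one inequality per link.

**Definition 3.1 (Link plan).** A *plan with share* $s\in(0,1]$ consists of:

- numbers $\ell_e\ge0$, with $\lambda:=\min_r\sum_{e\in r}\ell_e$;
- route proportions $\mu(i,r)$, with $p_e(i):=\sum_{r\ni e}\mu(i,r)$;
- personal link times $\tau_e(i)>b_e$, defined where $p_e(i)>0$.

Writing $z_e=\tau_e-b_e$ for the *excess delay*, we require:

**(P1)** $T_i:=\sum_ep_e(i)\tau_e(i)\le a_i\lambda$ for $i\le s$;

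**(P2)** drivers $i>s$ use only routes with $\sum_{e\in r}\ell_e=\lambda$, and have $\tau_e(i)=\ell_e$;

**(P3)** $F_e:=\int_Ip_e\,z_e^{-1/d_e}\,di\le c_e$ for every $e$;

**(P4)** $B_e:=\int_Ip_e\,z_e^{1-1/d_e}\,di\ge c_e(\ell_e-b_e)$ for every $e$.

The plan is *strict* if (P3) and (P4) are strict for all $e$. Its *total surplus* is $\int_0^s(a_i\lambda-T_i)\,di$.

**Remark 3.2.** We will use two operations on plans.

i) *Pooling.* The function $z^{-1/d}$ is convex and $z^{1-1/d}$ is concave. Replacing the times of a collection of trips on $e$ by their mean therefore does not increase $F_e$ or decrease $B_e$. In particular, when constructing a plan we may give a driver several times on one link.

ii) *Scaling.* Multiplying all $\ell_e$ and $\tau_e$ by $\theta>1$ preserves (P1) and (P2). Excess delays grow by a factor of at least $\theta$. So $F_e$ is multiplied by at most $\theta^{-1/d_e}$, and $B_e$ does not decrease. Only (P4) can fail.

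**Proposition 3.3 (Stable states give plans).** Every stable state in $G_N$ with fleet $[0,s]$, $s>0$, gives a plan with share $s$, with $\lambda=t_{min}$ and with the same $T_i$. Moreover, in every plan,
$$\ell_e\le b_e+(a_{\max}\lambda)^{1-1/d_e}/c_e. \tag{1}$$
Consequently, $\lambda$ and all $\ell_e$ are bounded in terms of $G$ and $a_{\max}$ alone.

*Proof.* Let $\ell_e$ be the smallest expected delay among the copies of $e$, so that $\lambda=t_{min}$. Let $\mu(i,r)$ be the probability that $i$ uses a copy of route $r$. Let $\tau_e(i)$ be her mean time on $e$, conditional on using it. Then (P1) and (P2) follow from Definition 2.1.

Fix $e$ and drop its index. A copy $j$ with excess delay $Z_j$ carries flow $x_j=\frac cNZ_j^{1/d}$. Therefore
$$\mathbb E\sum_{j:\,x_j>0}x_jZ_j^{-1/d}\le c,\qquad \mathbb E\sum_{j:\,x_j>0}x_jZ_j^{1-1/d}=\frac cN\sum_j\mathbb EZ_j\ge c(\ell-b).$$
Pooling the trips of each driver gives (P3) and (P4).

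In any plan, $p_ez_e\le T_i\le a_{\max}\lambda$. Hence $B_e=\int p_e^{1/d_e}(p_ez_e)^{1-1/d_e}\le(a_{\max}\lambda)^{1-1/d_e}$, which gives (1). Since $\lambda\le\sum_e\ell_e$ and the right side of (1) is sublinear in $\lambda$, the last claim follows. ∎

**Proposition 3.4 (Strict plans can be realized).** If a strict plan with share $s$ exists, then $s^*(G_N)\ge s$ for all large $N$. If, in addition, $s<1$ and the population is continuous, then there is $s'>s$ with $s^*(G_N)\ge s'$ for all large $N$.

*Proof.* *Step 1: a uniform margin.* Multiply all $\ell_e$, and the times of the HDV users, by a factor slightly above $1$. Keep the members' times fixed. The plan stays strict, and now $T_i\le a_i\lambda-3\sigma$ for all members and some $\sigma>0$.

For the second assertion, stretch $[0,s]$ linearly onto $[0,s']$ and compress $(s,1]$ onto $(s',1]$, carrying $\mu$ and $\tau$ along. The quantities $F_e$ and $B_e$ depend continuously on $s'$, and $a$ is uniformly continuous. For $s'$ slightly above $s$, the plan is therefore strict with margin $2\sigma$. In that case we continue with this plan.

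*Step 2: finitely many classes.* Divide the fleet into finitely many classes, on each of which $a_i\lambda$ varies by at most $\sigma$. Within each class, average the route proportions and pool the link times. The plan stays strict, with margin at least $\sigma$.

*Step 3: allocation of copies.* Fix a link, drop its index and put $\zeta=\ell-b$. Let $h$ be its HDV flow, and let the classes using it have flows $f_k>0$ and excess delays $z_k$. Reserve
$$n_0=\lceil Nh\zeta^{-1/d}/c\rceil\ \text{ copies for HDVs},\qquad n_k=\lceil Nf_kz_k^{-1/d}/c\rceil\ \text{ copies for class }k,$$
with $n_0=0$ if $h=0$. Since $F<c$, fewer than $N$ copies are reserved when $N$ is large. The others stay empty.

If $h>0$, then some class also uses the link, because otherwise $B=\zeta F<c\zeta$. Spread the HDVs evenly over their copies. Add a flow $O(1/N)$ from that class so that their excess delay is exactly $\zeta$. Spread the remaining flow of each class evenly over its own copies, where the excess delay is then $z_k+o(1)$. All members of a class use the same proportions.

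*Step 4: randomization.* Each day, permute the $N-n_0$ copies without HDVs uniformly at random. The average excess delay over all $N$ copies tends to $B/c>\zeta$. Hence, for large $N$, every permuted copy has expected delay above $\ell$, while HDV copies have delay exactly $\ell$.

Do this on every link. Then $t_{min}\ge\lambda$, and the routes of HDV users, if there are any, take exactly $\lambda$. Members' mean times differ from the planned ones by $o(1)$, uniformly over the finitely many classes. The state is therefore stable for large $N$. ∎

## 4 The limit of market share

For $d\ge1$, put $\beta_d=d(d+1)^{-1-1/d}$ and
$$\phi_d(y)=\begin{cases}(y-1)\,y^{-1/d},&0<y\le d+1,\\ \beta_d\,y,&y\ge d+1.\end{cases}$$
The first expression is increasing and concave on $(0,\infty)$. The second is its tangent at $d+1$, which passes through the origin. Consequently, $\phi_d$ is increasing and concave, $\phi_d(y)/y$ is nondecreasing, and
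$$(y-1)\,y^{-1/d}\le\phi_d(y)\le y-1. \tag{2}$$

The next inequality says that trips faster than the best fixed route must be paid for by slower ones. It assumes nothing about behaviour.

**Proposition 4.1 (Balance inequality).** In a network of degree at most $d$, every routing with $t_{min}>0$ satisfies
$$\int_I\phi_d(T_i/t_{min})\,di\ge0 .$$
In particular, $C\ge t_{min}$.

*Proof.* Omit links with $\bar t_e=0$, whose delay vanishes almost surely. Almost every trip uses only links with positive flow, so the arguments of $\phi_d$ below are positive on such trips. All integrands are bounded above.

For a used route, monotonicity of $\phi_d(y)/y$ and then concavity give
$$t_{min}\,\phi_d\Big(\frac{t_r}{t_{min}}\Big)\ \ge\ \bar t_r\,\phi_d\Big(\frac{t_r}{\bar t_r}\Big)\ \ge\ \sum_{e\in r}\bar t_e\,\phi_d\Big(\frac{t_e(x_e)}{\bar t_e}\Big).$$
Apply Jensen's inequality to the trips of each driver and integrate over drivers. This yields
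$$t_{min}\int_I\phi_d\Big(\frac{T_i}{t_{min}}\Big)di\ \ge\ \sum_e\bar t_e\;\mathbb E\Big[x_e\,\phi_d\Big(\frac{t_e(x_e)}{\bar t_e}\Big)\Big], \tag{3}$$
where terms with $x_e=0$ are zero.

Fix $e$, choose $x_0$ with $t_e(x_0)=\bar t_e$, and write $y=t_e(x)/\bar t_e$. If $x>x_0$, then $y\ge1$, and the degree condition gives $xy^{-1/d}\ge x_0$. If $0<x\le x_0$, both inequalities are reversed. In either case, (2) gives
$$x\,\phi_d(y)\ge x_0\,(y-1).$$
This also holds for $x=0$, where $y\le1$. Since $\mathbb Ey=1$, every expectation in (3) is nonnegative. The last assertion follows from (2). ∎

**Theorem 4.2 (Exact limit of market share).** For every population and every $d\ge1$,
$$\sup\{s^*(G):G\text{ has degree at most }d\}\ =\ s_d:=\max\Big\{s\in[0,1]:\int_0^s\phi_d(a_i)\,di\ge0\Big\}.$$
If $\int_I\phi_d(a_i)\,di>0$, some such network admits full market share. If all $\gamma_i\ge1/(d+1)$, equivalent parallel routes suffice for both statements.

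*Proof.* Write $\Psi(s)=\int_0^s\phi_d(a_i)\,di$. In a stable state, $T_i/t_{min}\le a_i$ on $S$ and $T_i/t_{min}=1$ elsewhere. Proposition 4.1 gives
$$0\le\int_S\phi_d(a_i)\,di\le\Psi(|S|),$$
so $|S|\le s_d$.

The function $\Psi$ is concave and is positive just to the right of $0$. It is therefore positive on $(0,s_d)$. It remains to realize every $s$ with $\Psi(s)>0$.

We use a Braess-type network $H_L$. It has $L$ *main links* $v_j\to v'_j$, and connectors from the origin to each $v_j$, from each $v'_j$ to the destination, and from $v'_j$ to $v_k$ for $j<k$. Its routes correspond to the nonempty sets of main links. Give each main link the delay $(Lx)^d$, and take $L\ge a_{\max}/(d+1)$.

For $i\le s$, put $y_i=\min(a_i,d+1)$ and $k_i=a_i/y_i\in[1,L]$. For $i>s$, put $y_i=k_i=1$. Let driver $i$ use a symmetrically chosen nonempty set of main links of mean size $k_i$, so that $p_e(i)=k_i/L$. Set $\ell_e=\lambda$ and $\tau_e(i)=\lambda y_i$.

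Then (P1) and (P2) hold, and the plan is strict exactly when
$$\int_Ik_i\,y_i^{-1/d}\,di\ <\ \lambda^{1/d}\ <\ \int_Ik_i\,y_i^{1-1/d}\,di .$$
The two integrals differ by $\Psi(s)>0$, so such a $\lambda$ exists. Proposition 3.4 realizes share $s$ in a split of $H_L$. If $a_{\max}\le d+1$, we may take $L=1$, and the split network consists of equivalent parallel routes. ∎

**Remark 4.3 (Dynamic strategies).** Dynamic mixed routing is suggested in [1, Section 6.5] as a way to gain further share. It cannot exceed $s_d$ against drivers who have no regret. Apply Proposition 4.1 to the empirical distribution of any finite sequence of days during which the fleet $S$ is fixed. Then $t_{min}$ is the mean time of the best fixed route in hindsight. If $\gamma_iT_i\le t_{min}$ on $S$ and $T_i\le t_{min}$ elsewhere, the same proof gives $|S|\le s_d$, however the daily routes were chosen.

## 5 Who benefits from market share maximization

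### 5.1 Networks with many alternatives

**Theorem 5.1 (Almost everybody loses).** Let $G$ be a BPR network with all $d_e>1$. Let the population be continuous, and suppose that $s^*(G_N)<1$ for every $N$. In each $G_N$ choose a maximizer or, more generally, a stable state with share $s^*(G_N)-o(1)$. Then the following hold as $N\to\infty$.

i) The advantage of members over HDV users disappears:
$$\int_I|t_{min}-u_i|\,di\to0 .$$

ii) If $G$ is parallel, there is $\delta>0$ such that $C\ge t_{min}\ge t^{UE}+2\delta$ for all large $N$, and
$$\big|\{i:u_i\le t^{UE}+\delta\}\big|\to0 .$$

**Remark 5.2.** Some assumption excluding full share is needed, since a fleet facing only enthusiasts can simply mimic the UE. By Theorem 4.2, our assumption holds if $s_d<1$ for $d=\max_ed_e$.

It also holds if $\gamma_{\max}$ times the shortest free-flow route time exceeds the bound on $\lambda$ in Proposition 3.3. When free-flow times are positive, an arbitrarily thin but long enough tail of reluctant drivers is thus sufficient.

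The proof rests on two facts. Any surplus can be turned into market share, and on parallel routes a plan with $\lambda\le t^{UE}$ can always be made to yield a surplus.

**Proposition 5.3 (Surplus can be spent).** Let all $d_e>1$. If a plan has positive total surplus, there is a strict plan with the same share.

*Proof.* Choose a set $A$ of members, of positive measure, on which $T_i\le a_i\lambda-\sigma$ for some $\sigma>0$. Choose $M$ so large that, for every $e$,
$$M^{-1/d_e}<c_e/d_e,\qquad \frac{|A|}R\,M^{1-1/d_e}>B_e+c_e\ell_e . \tag{4}$$
Replace a fraction $\varepsilon$ of the trips of each driver in $A$ by trips along a uniformly chosen route, with excess delay $M$ on each of its BPR links. For small $\varepsilon$, (P1) still holds. Then scale by $1+\varepsilon$. By Remark 3.2, the new values satisfy
$$F_e'\le(1+\varepsilon)^{-1/d_e}\big(c_e+\varepsilon M^{-1/d_e}\big),\qquad B_e'\ge(1-\varepsilon)B_e+\varepsilon\frac{|A|}RM^{1-1/d_e}.$$
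By (4), $F'_e<c_e$ for small $\varepsilon$. Also by (4),
$$B_e'>B_e+\varepsilon c_e\ell_e\ge c_e\big((1+\varepsilon)\ell_e-b_e\big).$$
The new plan is therefore strict. ∎

**Proposition 5.4 (Low travel times leave a surplus).** Let $G$ be parallel with all $d_e>1$. If a plan has $\lambda\le t^{UE}$, there is a plan with the same share and positive total surplus.

*Proof.* Lower every $\ell_e$ to $\lambda$, which preserves (P1)–(P4). Call a link *tight* if (P4) is an equality, and *used* if $x_e:=\int_I p_e\,di>0$.

*Case 1: every used link is tight.* For a used link, Hölder's inequality gives
$$x_e\le F_e^{1-1/d_e}B_e^{1/d_e}\le c_e(\lambda-b_e)^{1/d_e}.$$
Summing over links,
$$1\le\sum_ec_e(\lambda-b_e)_+^{1/d_e}\le\sum_ec_e(t^{UE}-b_e)_+^{1/d_e}=1 .$$
So equality holds throughout. On each used link, $z_e$ is therefore constant and $F_e=c_e$, whence $z_e=B_e/F_e=\lambda-b_e$. Thus $T_i=\lambda$ for every driver, and the enthusiasts in the fleet have positive surplus.

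*Case 2: some used link $k$ is not tight.* A positive flow on $k$ has $\tau_k>\lambda$, since otherwise $B_k\le(\lambda-b_k)F_k\le c_k(\lambda-b_k)$. Call these trips *slow*. By (P2), they belong to members.

Scale the plan by $\theta>1$, and denote the new integrals by $F_e^\theta,B_e^\theta$. For $\theta$ close to $1$, links that were not tight still satisfy (P4) strictly. We will repair the tight links by moving a few slow trips onto them.

Fix a tight link, drop its index, and put $\zeta=\theta\lambda-b$. Tightness implies $\lambda\ge b$, so $\zeta\ge(\theta-1)\lambda>0$. We claim that
$$B^\theta\ge\zeta F^\theta. \tag{5}$$
This is trivial if the link is unused. Otherwise $\lambda>b$. The function
$$\kappa(\tau)=\Big(\frac{\tau-b}{\theta\tau-b}\Big)^{1/d}$$
is nondecreasing for $\tau>b$, so $(\tau-\lambda)\kappa(\tau)\ge(\tau-\lambda)\kappa(\lambda)$. Therefore
$$B^\theta-\zeta F^\theta=\theta\int_I p\,(\tau-\lambda)(\tau-b)^{-1/d}\kappa(\tau)\,di\ \ge\ \theta\kappa(\lambda)\big(B-(\lambda-b)F\big).$$
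The last bracket equals $(\lambda-b)(c-F)\ge0$, which proves (5).

Now add to this link a flow
$$f=\zeta^{1/d-1}\,(c\zeta-B^\theta)_+$$
travelling at time $\theta\lambda$. This restores (P4). If $f>0$, the left side of (P3) becomes $F^\theta+c-B^\theta/\zeta$, which is at most $c$ by (5).

The added flow is small. We have $c\zeta-B^\theta\le c\zeta-B=c(\theta-1)\lambda$ and $\zeta\ge(\theta-1)\lambda$. Hence $f\le c\,((\theta-1)\lambda)^{1/d}$, which tends to $0$ as $\theta\to1$.

Obtain all the added flows by diverting a common fraction $o(1)$ of the slow trips on $k$. After scaling, these trips took more than $\theta\lambda$, so (P1) is preserved. For $\theta$ close to $1$, link $k$ still carries members, still satisfies (P4) strictly, and has $F_k\le\theta^{-1/d_k}c_k<c_k$. We may therefore multiply the members' excess delays on $k$ by a factor slightly below $1$. This creates positive surplus. ∎

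*Proof of Theorem 5.1.* Sort the chosen states and turn them into plans, using Propositions 2.3 and 3.3. Take any subsequence. We first extract a limit plan from it.

By Proposition 3.3, the numbers $\ell_e$ and the functions $w_e=p_ez_e$ are uniformly bounded. Along a further subsequence, the shares converge to some $s\ge s_{det}$, the $\ell_e$ converge, and $\mu(\cdot,r)$ and $w_e$ converge weakly in $L^2(I)$. In these variables,
$$T_i=\sum_e(b_ep_e+w_e),\qquad F_e=\int_I p_e^{1+1/d_e}w_e^{-1/d_e}\,di,\qquad B_e=\int_I p_e^{1/d_e}w_e^{1-1/d_e}\,di.$$

The integrand of $F_e$ is convex and lower semicontinuous, with value $0$ if $p_e=0$ and $+\infty$ if $p_e>0=w_e$. The integrand of $B_e$ is concave and continuous. By Mazur's lemma, Fatou's lemma and bounded convergence, (P3) and (P4) pass to the limit. So does (P1), which is linear. Condition (P2) passes to the limit as well, because it reads
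$$w_e=p_e(\ell_e-b_e),\qquad \mu(i,r)\Big(\sum_{e\in r}\ell_e-\lambda\Big)=0\qquad(i>s).$$

Since $F_e<\infty$ in the limit, we have $w_e>0$ wherever $p_e>0$. Put $\tau_e=b_e+w_e/p_e$ there, and reset $w_e$ to zero elsewhere. This leaves $F_e$ and $B_e$ unchanged and can only lower $T_i$. We obtain a plan with share $s$ and $\lambda=\lim t_{min}$, whose total surplus is at least the limit of the total surpluses.

No strict plan has share $s$. Indeed, if $s=1$, Proposition 3.4 would give $s^*(G_N)=1$ for large $N$. If $s<1$, it would give $s^*(G_N)\ge s'>s$, whereas $s^*(G_N)\to s$ along our subsequence.

By Proposition 5.3, every plan with share $s$ therefore has zero total surplus. If $G$ is parallel, Proposition 5.4 then gives $\lambda>t^{UE}$.

The initial subsequence was arbitrary. So the total surplus of the chosen states tends to zero, and in the parallel case $\liminf t_{min}>t^{UE}$. Part i) follows because $t_{min}-u_i=\gamma_i(a_it_{min}-T_i)$ for members, and $u_i=t_{min}$ for the others. Part ii) follows from i) by Markov's inequality, together with $C\ge t_{min}$ from Proposition 4.1. ∎

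### 5.2 A bound for a fixed network

On parallel routes, part i) has a version that needs neither a limit, nor copies, nor BPR functions. It says that the drivers who keep an advantage are too few to jam the network.

**Theorem 5.5.** Consider $R\ge2$ parallel routes with strictly increasing delays, and a continuous population with $s^*<1$. Let $\Lambda$ be the largest UE travel time that results from closing one route. In any maximizer, the mass $m$ of drivers with $u_i<t_{min}$ is zero or satisfies
$$\Big(\sum_{r=1}^R\frac1{t_r(m)}\Big)^{-1}\le K:=\max(t_{min},\,\gamma_{\max}\Lambda).$$
In particular, for $R$ equivalent routes with delay $b+(Rx/c)^d$, where $b$, $c$, $d>1$ and the population are fixed, $m=O(R^{-1+1/d})$.

*Proof.* Suppose the inequality fails. By continuity, there is a set $A$ of members, with surplus at least some $\sigma>0$, such that $\big(\sum_r1/t_r(|A|)\big)^{-1}>K$. Note that $K\ge\Lambda$, since $s^*<1$ implies $\gamma_{\max}>1$.

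Let $Q=\{r:\bar t_r=t_{min}\}$. For $k\in Q$, define pattern $k$ as follows. HDVs keep their routes and all of $A$ takes route $k$. The other members are placed in user equilibrium on the remaining routes, on top of the HDV flows. Their time is at most $\Lambda$. Otherwise every route used in the UE of the network without $k$ would carry more than its flow in that UE, and the total would exceed $1$.

For $r,k\in Q$, let $M_{rk}$ be the time of route $r$ in pattern $k$. Then $M_{kk}\ge t_k(|A|)$. For $r\ne k$ we have $M_{rk}\le K$, because route $r$ takes at most $\Lambda$ if members use it, and at most $t_{min}$ if they do not.

Consider the zero-sum game with value $V=\max_\pi\min_r(M\pi)_r$. Taking $\pi_k$ proportional to $1/t_k(|A|)$ shows that $V>K$. Let $\pi$ and $\eta$ be optimal column and row strategies. Every $\pi_r$ is positive, since otherwise $(M\pi)_r\le K$. Complementary slackness gives $(\eta M)_k=V$ for all $k$, so every $\eta_k$ is positive too. Hence $(M\pi)_r=V$ for all $r\in Q$.

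Now use a pattern drawn from $\pi$ with small probability $\varepsilon$, and the original routing otherwise. The routes in $Q$ remain tied and fastest, with expected time $t'_{min}=(1-\varepsilon)t_{min}+\varepsilon V$. Members outside $A$ have surplus at least $\varepsilon(V/\gamma_{\max}-\Lambda)>0$. Members in $A$ keep at least $\sigma/2$.

Sort this state so that its fleet is $[0,s]$, and take $s'>s$. Let each driver $i\le s'$ follow the routing of member $is/s'$ in proportion $s/s'$, and the average routing of the drivers in $(s,s']$ otherwise. Daily flows are unchanged. The surplus was uniformly positive and $a$ is continuous, so the fleet $[0,s']$ is stable for $s'$ close to $s$. This contradicts maximality.

For equivalent BPR routes the inequality gives $(Rm/c)^d\le RK$. Here $K$ is bounded in $R$, by Proposition 3.3 and because $\Lambda\le b+(2/c)^d$. ∎

## 6 The price of market share

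For $\alpha>1$, put
$$\rho_d(\alpha)=\begin{cases}\alpha/(1-\alpha\beta_d),&\alpha^d\le d+1,\\ \alpha^{d+1},&\alpha^d\ge d+1.\end{cases}$$
Part i) below is the argument of [10], applied in expectation. Part ii) shows that the operator cannot improve the bound by choosing the cheapest maximizer.

**Theorem 6.1.** Let $d\ge1$ and $\alpha>1$.

i) If $G$ has degree at most $d$ and $\int_I\max(1,a_i)\,di\le\alpha$, then every stable state has $C\le\rho_d(\alpha)\,C^{SO}$.

ii) For every $\varepsilon>0$, there are a BPR network and a population as in i) for which **every** maximizer has
$$C\ge(\rho_d(\alpha)-\varepsilon)\,C^{SO}\qquad\text{and}\qquad C\ge(\alpha^{d+1}-\varepsilon)\,t^{UE}.$$
All drivers have $\gamma_i=1/\alpha$, except for a mass at most $\varepsilon$ whose discount factor is large and depends on $\varepsilon$.

*Proof.* i) For $\nu\ge1$ and $x,x^*\ge0$, every delay function satisfies
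$$x^*t_e(x)\le\beta_d\nu^{-1/d}\,x\,t_e(x)+\nu\,x^*t_e(x^*).$$
This is clear for $x\le x^*$. For $v=x^*/x<1$, it follows from $t_e(x^*)\ge v^dt_e(x)$ and $v-\nu v^{d+1}\le\beta_d\nu^{-1/d}$.

Let $x^*$ be a system optimal link flow. Stability gives $C\le\alpha t_{min}$, so
$$C/\alpha\le t_{min}\le\sum_ex_e^*\bar t_e\le\beta_d\nu^{-1/d}C+\nu C^{SO}.$$
The choice $\nu=\max\big(1,\alpha^d/(d+1)\big)$ yields the claim.

ii) Fix $1<k<\theta<\alpha$ and put $\lambda=k\theta^d/\alpha$. For small $b>0$, take $H_L$ with $L\ge\alpha$ and main-link delays $b+(Lx)^d$. Add a direct origin–destination link with delay $\alpha^d+bx^d$. Let a minority of mass $b^3$ have discount factor $\gamma=\lambda/(b+b^2)$.

Consider the following plan with share $1$ and $\ell_e=\lambda$ on all BPR links. Majority drivers use on average $k$ main links, chosen symmetrically, each with time $\theta^d$. Minority drivers use one uniformly chosen main link, with time $b+b^2$. Then (P1) holds with equality. On a main link, as $b\to0$,
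$$LF_e\to k/\theta<1,\qquad LB_e\to k\theta^{d-1}>\lambda .$$
The direct link is unused, and its inequalities are strict because $\lambda<\alpha^d$. So the plan is strict for small $b$. By Proposition 3.4, a sufficiently split network admits full share.

Every maximizer in that network retains the minority. No trip takes less than $b$, so $t_{min}\ge\gamma b=\lambda/(1+b)$. Each of the $LN$ copies of main links forms a route together with connectors. Its excess delay $Z$ therefore has mean at least $t_{min}-b$, and its flow is $Z^{1/d}/(LN)$. By Jensen's inequality,
$$C\ge(t_{min}-b)^{1+1/d}\ge\Big(\frac{\lambda}{1+b}-b\Big)^{1+1/d}.$$
The right side tends to $\alpha^{d+1}$ as $b\to0$ and then $k\to\alpha$.

On the other hand, $t^{UE}=1+b$ for small $b$. Spreading a flow $v\le1$ evenly over the routes with one main link, and the rest over the direct link, gives
$$C^{SO}\le v^{d+1}+(1-v)\alpha^d+b .$$
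For $v=\min\big(1,\alpha(d+1)^{-1/d}\big)$, this equals $\alpha^{d+1}/\rho_d(\alpha)+b$. Both claims follow. ∎

## 7 Illustrative scenarios

### 7.1 How many reluctant drivers can be won

Take the discount factors $0.7$ and $1.3$ used in [1, Section 6.3]. With affine delays, $\phi_1(1/\gamma)=1-\gamma$ for both. No affine network therefore admits full share if more than half of the drivers are reluctant, and some affine network does if fewer than half are.

With quartic delays, $\phi_4(1/0.7)\approx0.392$ and $\phi_4(1/1.3)\approx-0.246$. The threshold rises to about $61.4\%$.

### 7.2 A loss on two ordinary routes

The loss described in Theorem 5.1 can already be large in a small network. Take two routes with the standard BPR delay $1+0.15(2x)^4$, so that $t^{UE}=1.15$. Let $99\%$ of drivers have $\gamma=0.7$ and $1\%$ have $\gamma=1.8$.

Full share is possible. Use the flows $(0.07,0.93)$ and $(0.93,0.07)$ with equal probabilities, always giving the minority the faster route. The route times are about $1.000$ and $2.795$, so $t_{min}\approx1.898$. The perceived costs are about $1.800$ for the minority and, with the remaining fast places shared equally, $1.881$ for the majority.

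Every maximizer therefore retains the minority, which forces $t_{min}\ge1.8$. By Proposition 3.3 and Jensen's inequality,
$$0.15^{-1/4}(t_{min}-1)\le B\le(C-1)^{3/4},$$
so $C>2.39$. The minority contributes at most $0.01\,t_{min}/1.8$ to $C$. Subtracting this shows that the majority's mean travel time exceeds $2.41$.

| | Market share | Mean travel time | Mean perceived cost, majority | Perceived cost, minority |
|---|---|---|---|---|
| No fleet | $0\%$ | $1.15$ | $1.15$ | $1.15$ |
| Fleet mimicking UE | $99\%$ | $1.15$ | $0.805$ | $1.15$ |
| Any maximizer | $100\%$ | $>2.39$ | $>1.68$ | $\ge1.8$ |

Winning the last one percent of the market more than doubles mean travel time.

## 8 Discussion

For one origin–destination pair and known discount factors, we have answered the three questions as follows.

- **(Q1)** The supremum of market share over networks of degree at most $d$ is $s_d$, an explicit function of the population.
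- **(Q2)** In finely split BPR networks with exponents above one, a maximizer facing a continuous population that it cannot fully win leaves its customers a vanishing advantage. On parallel routes, almost every driver is then strictly worse off than without the fleet.
- **(Q3)** The worst-case travel time ratio is $\rho_d(\alpha)$, even for the best maximizer. For $d=4$ and $\alpha=1/0.7$ it is about $6.06$, against the ordinary price of anarchy of about $2.15$.

Voluntary adoption is therefore not evidence that a routing service benefits its users. Asking the operator to minimize travel time as a secondary objective does not remove the loss, because our results apply to all maximizers. Requiring constant link flows does remove the incentive: it caps the share at $s_{det}$, which mimicking the UE attains without harming anybody.

The following problems remain open:

- characterizing the non-parallel networks for which Theorem 5.1 ii) holds;
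- extending the results to several origin–destination pairs;
- deciding how much of the loss survives when discount factors are private or when operators compete, compare [3, 4].

## Appendix A. Two routing patterns are not enough

An open problem in [1, Section 6.3] asks whether a mixture of two routings is the most cost-efficient choice for a heterogeneous population, with strictly convex delays as the promising case. We show that finite mixtures may be unable to reach the maximal share at any cost.

**Proposition A.1.** There are two equivalent routes with a positive, increasing, strictly convex delay function, and a continuous population, for which full share is attainable but requires infinitely many different flow vectors.

*Proof.* Let $J=[0.6,0.65]$. We first construct a delay function $t$ such that
$$x^2t(x)+(1-x^2)\,t(1-x)\ \ge\ \tfrac49\big(t(x)+t(1-x)\big)\qquad\text{for }\tfrac12\le x\le1, \tag{6}$$
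with equality on $J$. For $x\ge2/3$, (6) holds for any positive increasing $t$. For $x<2/3$, it says that $t(x)\le t(1-x)h(x)$, where $h(x)=1+1/(4-9x^2)$.

For small $\eta>0$, put $g(x)=(1+\eta(1-x)^2)\,h(x)$. On $[1/2,2/3)$ we have $h''\ge h'>0$ and $h\ge11/7$. It follows that $g''\ge2\eta$ and $g>1+\eta x^2$ there.

Let $\tilde g=g$ on $J$. Outside $J$, let $\tilde g$ be the tangent of $g$ at the nearer endpoint plus $\eta\operatorname{dist}(x,J)^2$. Then $\tilde g$ is strictly convex, and $\tilde g\le g$ on $[1/2,2/3)$. Since $h(0.6)-0.1\,h'(0.6)<0.5$, for small $\eta$ the function $\tilde g$ is increasing on $[0,\infty)$ and is below $1$ on $[0,1/2]$. Hence $t=\max(1+\eta x^2,\tilde g)$ has the required properties.

Now draw $X$ uniformly from $J$. Send the drivers $i\le X$ via a route chosen by a fair coin, and the others via the second route. Define the population by $a_i=T_i/t_{min}$ for this routing. Then $a$ is continuous, nonincreasing and strictly decreasing on $J$, and the routing is stable with full share. Equality in (6) gives $\int_I2i\,a_i\,di=8/9$.

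Consider any stable state with full share. On a day when the larger flow is $x$, the integral of the drivers' times against $2i\,di$ is at least the left side of (6). Equality requires the times to be $t(x)$ on $[0,x]$ and $t(1-x)$ elsewhere. Therefore
$$\tfrac89\,t_{min}\ \ge\ \int_I2i\,T_i\,di\ \ge\ \tfrac49(\bar t_1+\bar t_2)\ \ge\ \tfrac89\,t_{min}.$$
Equality holds throughout. So $T_i=a_it_{min}$, and on almost every day the drivers' times form a step function whose only jump is at $x$. With finitely many flow vectors, $T$ would be a step function. This is impossible, because $a$ is strictly decreasing on $J$. ∎
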